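# Two LLMs and a Few Exceptions: Sequential Binary Classification with a Vanishing Optimality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker queries large language models (LLMs) one at a time until the posterior error about a binary label is at most $\alpha$. It pays for each query and incurs a penalty of degree $\rho\ge1$ on the total waiting time. Li et al. (2026) proved that switching between two specialist LLMs comes within $O(H^{\rho-1})$ of the optimal cost, where $H\sim\log(1/\alpha)$. This bound diverges whenever $\rho>1$. We show that allowing $k$ exceptions to the specialist rule reduces the gap to $O(e^{-ak}H^{\rho-1})$ for some $a>0$. Hence $O(\log\log(1/\alpha))$ exceptions make the gap vanish, and on some instances that many are necessary. For almost every instance, the two-LLM rule is *exactly* optimal outside three windows of posterior log-odds whose widths do not depend on $\alpha$. We also give a policy that tracks only the posterior and has gap $O(H^{\rho-3/2})$ on every instance. Finally, for almost every instance, we determine the coefficient of $H^{\rho-1}$ in the optimal cost.

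## 1 Introduction

An AI system that must accept or reject an answer can buy confidence with additional LLM calls. The available models differ in price, speed and accuracy, and a model that is good at confirming one label may be poor at confirming the other. After each response, the system has to decide which model to call next.

Li et al. (2026) formulate this as a sequential test between labels $A$ and $B$ with a convex penalty on total delay. Their policy, 2LLM, selects one specialist for each label and always queries the specialist of the more probable label. Let $H=\log((1-\alpha)/\alpha)$. Their main theorem shows that 2LLM exceeds a deterministic lower bound $\Psi_\alpha$ by $O(H^{\rho-1})$. For $\rho>1$, they also show that every policy exceeds $\Psi_\alpha$ by an amount of this order.

That tightness result concerns the distance to $\Psi_\alpha$. It leaves open whether 2LLM really loses order $H^{\rho-1}$ against the optimal policy, and how much of its simplicity must be given up to remove such a loss. We answer both questions.

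- **A vanishing gap.** A budget of $k$ exceptions to the specialist rule gives a gap of $O(e^{-ak}H^{\rho-1})$ to the true optimum (Theorem 2). Among order $H$ queries, $O(\log H)$ exceptions therefore make the gap smaller than any prescribed power of $1/H$.
- **A matching lower bound.** There are instances on which capping the use of any one LLM at $k\le\sqrt H$ queries loses at least $e^{-C(k+1)}H^{\rho-1}$ (Theorem 3). On these instances 2LLM does lose order $H^{\rho-1}$, and order $\log H$ exceptions are needed to remove the loss when $\rho>1$.
- **Exact structure and cost.** On nonlattice instances, every optimal policy follows the specialist rule except within a constant distance of even odds or of a stopping boundary (Theorem 1). On these instances we also determine the optimal cost up to $o(H^{\rho-1})$ (Theorem 5).
- **A simple policy with a better rate.** A one-dimensional dynamic program that ignores realized delays gives a gap of $O(H^{\rho-3/2})$ on every instance (Theorem 4).

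If several models tie as the specialist for a label, all of them count as specialists. Almost every instance is nonlattice and has no ties.

### 1.1 Related Literature

The model and Policy 2LLM are due to Li et al. (2026). We also reuse two of their devices: the decomposition of waiting time in the proof of their Theorem 3, and the family of models with a common upward increment in their Theorem 1.

Sequential testing and design go back to Wald (1945) and Chernoff (1959). Naghshvar and Javidi (2013) and Nitinawarat and Veeravalli (2015) prove first-order optimality in broader settings. The closest classical work is by Keener, who applies renewal theory to design with two states of nature (1980), gives sufficient conditions for second-order efficiency (1984), and solves a two-state, two-armed bandit (1985). That bandit is of the same type as the opening problem in our Section 4.3. For other refined asymptotics, see Lalley and Lorden (1986) and Liu and Song (2026). These works use sampling costs that add across observations. Our case $\rho=1$ is close to Keener's setting, and we claim no priority for the form of the expansion in that case. For $\rho>1$, elapsed time becomes a state variable, and the price of delay is random and unbounded.

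Results stating that the best long-run action is exactly optimal far from the end are called turnpike theorems. Examples appear in Gilmore and Gomory (1966) for knapsacks and in Piunovskiy (2021) for controlled random walks. Our one-sided problem is related to the renewal decision problem of Derman et al. (1978). Here, in addition, the label is unknown, the increments are real numbers of both signs, and the cost is nonlinear.

Among recent LLM papers, Dean et al. (2026) optimize static query counts. Khalaf et al. (2026) study adaptive querying with additive costs. For symmetric classifiers, they show that the fraction of cost spent on inefficient models tends to zero. Our results bound the number of such queries and locate where they occur.

### 1.2 Organization

Section 2 gives the model. Section 3 describes exact optimal policies. Section 4 analyzes the policy with exceptions and proves tightness. Section 5 presents the one-dimensional policy and the second-order cost, and Section 6 concludes. The proofs are in the appendix.

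## 2 Model

### 2.1 Policies and Posterior Dynamics

The label $\theta\in\{A,B\}$ has prior probabilities $\xi_A,\xi_B>0$, and $\delta=\log(\xi_A/\xi_B)$. LLM $j\in[M]$ charges $c_j\ge0$, returns the true label with probability $\gamma_{j,\theta}\in(1/2,1)$, and takes a random time $T_j\ge0$ with mean $\mu_j>0$.

Let $\ell_j(Y)$ be the log-likelihood ratio of its output $Y$ in favor of $A$, and let $b=\max_{j,Y}|\ell_j(Y)|$. With $s_A=1$ and $s_B=-1$, its information rates are $I_{j,\theta}=\mathbb E_\theta[s_\theta\ell_j(Y)]>0$.

A policy chooses $j_t$ from past choices, outputs and waiting times, possibly at random. After $t$ queries, the elapsed time is $W_t$ and the posterior log-odds are
$$X_t=\delta+\sum_{i\le t}\ell_{j_i}(Y_i).$$
The posterior probability of $\theta$ is $p_\theta(X_t)$, where $p_\theta(x)=1/(1+e^{-s_\theta x})$. Querying stops at $\tau=\inf\{t:|X_t|\ge H\}$, the first time the posterior error is at most $\alpha$. The objective is
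$$\mathcal R(\pi;\alpha)=\mathbb E\Big[\sum_{t\le\tau}c_{j_t}+g(W_\tau)\Big],\qquad \mathcal R^*(\alpha)=\inf_\pi\mathcal R(\pi;\alpha).$$

**Assumption 1.** Given $\theta$, the history and $j_t=j$, the next output and waiting time are independent and have the laws above. The law of $T_j$ does not depend on $\theta$.

**Assumption 2.** Each $T_j$ has finite moments of all orders.

**Assumption 3.** The penalty is $g(w)=cw^\rho$ with $c>0$ and $\rho\ge1$.

Assumption 2 is weaker than the sub-Gaussian assumption of Li et al. (2026), and it covers the Gamma mixtures in their experiments.

When $\rho=1$, we always replace $T_j$ by $T_j+c_j/c$ and $c_j$ by $0$. This changes no policy's cost. It ensures that $c_j/g'(w)\to0$ as $w\to\infty$ for every $\rho\ge1$.

### 2.2 Specialists and Exceptions

Define the best time per unit of evidence, the excess delay of a query, and the set of specialists by
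$$\eta_\theta=\min_j\frac{\mu_j}{I_{j,\theta}},\qquad d_{j,\theta}=\mu_j-\eta_\theta I_{j,\theta}\ge0,\qquad \mathcal S_\theta=\{j:d_{j,\theta}=0\}.$$
Let $j_\theta^\star$ attain $\kappa_\theta=\min_{j\in\mathcal S_\theta}c_j/I_{j,\theta}$. The favored label $\hat\theta(x)$ is $A$ for $x\ge0$ and $B$ otherwise. Policy 2LLM queries $j^\star_{\hat\theta(x)}$ at log-odds $x$. For small $\alpha$, this is the policy of Li et al. (2026).

**Definition 1.** Query $t$ is an *exception* if $j_t\notin\mathcal S_{\hat\theta(X_{t-1})}$. The total number of exceptions is $N$.

**Definition 2.** An instance has *unique specialists* if $|\mathcal S_A|=|\mathcal S_B|=1$. It is *nonlattice* if, for each $\theta$, the numbers $\ell_j(A),\ell_j(B)$ with $j\in\mathcal S_\theta$ generate a dense subgroup of $\mathbb R$.

With unique specialists, an exception is exactly a deviation from 2LLM. Both properties hold for Lebesgue-almost every accuracy vector, because each tie, and each rational relation between $\ell_j(A)$ and $\ell_j(B)$, defines the zero set of a nonzero analytic function.

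### 2.3 The Dynamic Program

Let $V(z)$ be the optimal cost from state $z=(x,w)$, meaning $X_0=x$ and $W_0=w$. Thus $V(z)=g(w)$ for $|x|\ge H$. Write $P_jf(z)$ for the expectation of $f$ at the next state when the posterior is $p_\theta(x)$ and LLM $j$ is queried.

The incremental costs are nonnegative and the action set is finite. Hence $V=\min_jQ_j$ on $|x|<H$, where $Q_j=c_j+P_jV$, and choosing a minimizer defines a stationary optimal policy $\pi^*$ (Strauch 1966). The same facts hold for the auxiliary control problems below. Telescoping gives
$$\mathcal R(\pi;\alpha)-\mathcal R^*(\alpha)=\mathbb E\sum_{t\le\tau}(Q_{j_t}-V)(X_{t-1},W_{t-1}),\tag{1}$$
in which every summand is nonnegative. The moment bounds in Lemma A.1 justify passing from $\tau\wedge n$ to $\tau$.

Throughout, $C$ and $a$ are positive constants that may depend on the instance and may change between occurrences. They never depend on $\alpha$, $k$ or the starting state.

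## 3 Exact Optimal Policies Use Specialists Outside Three Windows

Li et al. (2026) show that an exact optimal policy may query every LLM. For a fixed nonlattice instance, this complexity is confined to three bounded regions.

**Theorem 1 (Exact optimality of the specialists).** *For every nonlattice instance there is a constant $K$, independent of $\alpha$, such that every optimal policy almost surely makes no exception in any round with*
$$K\le|X_{t-1}|\le H-K.$$
*With unique specialists, every optimal policy agrees with 2LLM in all such rounds, whatever the elapsed time.*

Near even odds, a model that is moderately good under both labels may be preferable to either specialist. Near a boundary, a smaller query may avoid paying for unneeded evidence.

The difficulty is to exclude a third use of exceptions: making one early in order to arrive near the boundary in a favorable position. The cost of an exception and the possible positional gain have the same order, so order estimates cannot decide between them. Our proof rescales the value function far from the boundary and shows that every limit is exactly linear. The positional gain is therefore of lower order than the cost.

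**Example 1 (The nonlattice condition cannot be dropped).** Take $g(w)=w$, zero prices and $\delta=0$. Let LLMs 1 and 2 be symmetric, with increments $\pm2$ and $\pm1$ and information rates $I_1$ and $I_2$. Set $\mu_1=I_1$ and $\mu_2=I_2+\frac12$. With $\varphi(x)=x\tanh(x/2)$, Wald's identity gives
$$\mathcal R(\pi;\alpha)=\mathbb E\varphi(X_\tau)+\tfrac12\mathbb EN.$$

Let $H\ge5$ be an odd integer. Every path either makes an exception or ends at $\pm(H+1)$, and $\varphi(H+1)-\varphi(H)>\frac12$. Hence $\mathcal R^*\ge\varphi(H)+\frac12$. Equality is attained by querying LLM 2 exactly once, when $|X_t|$ first exceeds $H/2$. So the conclusion of Theorem 1 fails. For even $H$, using LLM 1 alone gives $\mathcal R^*=\varphi(H)$.

## 4 The Two-LLM Policy with Exceptions

We now drop the nonlattice condition and limit the number of exceptions instead of their location.

### 4.1 The Policy

**Definition 3 (Policy $\mathrm{2LLM}_k$).** Let $V_k$ be the optimal cost among policies that make at most $k$ exceptions on every path, and set $V_{-1}=\infty$. For $|x|<H$,
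$$V_k(z)=\min\Big\{\min_{j\in\mathcal S_{\hat\theta(x)}}[c_j+P_jV_k(z)],\ \min_{j\notin\mathcal S_{\hat\theta(x)}}[c_j+P_jV_{k-1}(z)]\Big\}.$$
Policy $\mathrm{2LLM}_k$ starts with budget $k$ and chooses a minimizer for its remaining budget.

With unique specialists, $\mathrm{2LLM}_0$ is 2LLM. Each further level is an optimal stopping problem that decides how long to follow 2LLM before spending the next exception.

### 4.2 A Vanishing Optimality Gap

**Theorem 2 (Geometric decay of the gap).** *For every instance there are $C,a>0$ such that, for all sufficiently small $\alpha$ and all integers $k\ge0$,*
$$0\le\mathcal R(\mathrm{2LLM}_k;\alpha)-\mathcal R^*(\alpha)\le Ce^{-ak}H^{\rho-1}.$$

The proof rests on a version of the guarantee of Li et al. (2026) that holds uniformly over all starting states, at the scale of the local price of delay. It implies that $\pi^*$ expects a bounded number of further exceptions after any history. The Markov property then gives a geometric tail for $N$, so truncating $\pi^*$ after $k$ exceptions costs little.

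**Corollary 1.** *Fix an instance and $n>0$. A budget $k=O(\log\log(1/\alpha))$ gives*
$$\mathcal R(\mathrm{2LLM}_k;\alpha)=\mathcal R^*(\alpha)+O(H^{-n}).$$
*With unique specialists, a policy with this budget and this guarantee can be computed with $H^{2\rho+2n+7+o(1)}$ real arithmetic operations and evaluations of the waiting-time distributions.*

The exponent is not optimized. Its leading part does not depend on $M$, whereas the same backward induction without a budget has an exponent that grows linearly in $M$.

### 4.3 Tightness of the Number of Exceptions

**Theorem 3 (Tightness).** *For every $M\ge3$, $\rho\ge1$ and prior, there is a nonlattice instance with $M$ LLMs and unique specialists, and a constant $C$, with the following property. For all sufficiently small $\alpha$, all $j\in[M]$ and all integers $0\le k\le\sqrt H$, every policy that almost surely queries LLM $j$ at most $k$ times satisfies*
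$$\mathcal R(\pi;\alpha)-\mathcal R^*(\alpha)\ge e^{-C(k+1)}H^{\rho-1}.$$

Taking $j$ to be a nonspecialist shows that Theorem 2 is sharp up to its constants. For $\rho>1$, a budget of order $\log\log(1/\alpha)$ is therefore sufficient for a vanishing gap and, in the worst case, necessary even for a bounded one. Taking $k=0$ shows that, on this instance, no proper subset of the LLMs can improve the order $H^{\rho-1}$.

The proof uses a limit problem for the early rounds, which we call the *opening problem*. Put
$$\omega_\theta=c\rho\,\eta_\theta^{\rho-1},\qquad \bar d_j(x)=\sum_\theta p_\theta(x)\,\omega_\theta d_{j,\theta},\qquad \Phi(x)=\inf_\pi\mathbb E\sum_{t\ge1}\bar d_{j_t}(X_{t-1}),\tag{2}$$
where $X_0=x$ and querying never stops. Thus $\Phi$ is the least weighted excess delay caused by not knowing the label. We construct an instance in which each LLM is the only optimal choice for (2) on some interval, and every policy returns to that interval $k+1$ times with probability at least $e^{-C(k+1)}$.

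## 5 Value of Pricing Delay

Policy $\mathrm{2LLM}_k$ reacts to elapsed time. A policy that uses only the posterior can already improve the rate, provided that it prices both the mean and the variance of delay. Define
$$v_{j,\theta}=\operatorname{Var}(T_j)+\eta_\theta^2\operatorname{Var}_\theta(\ell_j(Y)),$$
$$\tilde c_{j,\theta}=c_j+\tfrac12g''(\eta_\theta H)\,v_{j,\theta},\qquad \hat c_{j,\theta}=\tilde c_{j,\theta}+\omega_\theta H^{\rho-1}\mu_j.$$

**Definition 4 (Priced policy).** Let $J(x)$ be the least expected total price until stopping when a query to $j$ costs $\hat c_{j,\theta}$ under $\theta$. Thus $J=0$ for $|x|\ge H$, and otherwise
$$J(x)=\min_j\Big\{\sum_\theta p_\theta(x)\hat c_{j,\theta}+P_jJ(x)\Big\}.$$
The priced policy $\hat\pi$ chooses a minimizer.

**Theorem 4 (Improved rate).** *Let $\Psi^+_\alpha=J(\delta)-(\rho-1)\sum_\theta\xi_\theta g(\eta_\theta H)$. For every instance, as $\alpha\to0$,*
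$$\mathcal R^*(\alpha)=\Psi^+_\alpha+O(H^{\rho-3/2}),\qquad \mathcal R(\hat\pi;\alpha)=\Psi^+_\alpha+O(H^{\rho-3/2}).$$

On nonlattice instances the cost separates further. Let $e_\theta(y)+\eta_\theta y$ be the least expected time needed to increase $s_\theta X_t$ by at least $y$ when $\theta$ is known. Set $\chi_\theta=\min_{j\in\mathcal S_\theta}\tilde c_{j,\theta}/I_{j,\theta}$, which is an explicit function of $H$.

**Theorem 5 (Second-order cost).** *For every nonlattice instance, the finite limits $\mathcal E_\theta=\lim_{y\to\infty}e_\theta(y)$ exist, and*
$$\mathcal R^*(\alpha)=\sum_\theta\xi_\theta\big[g(\eta_\theta H)+\chi_\theta H\big]+\Big[\Phi(\delta)+\sum_\theta\xi_\theta\omega_\theta(\mathcal E_\theta-s_\theta\eta_\theta\delta)+o(1)\Big]H^{\rho-1}.$$

For small $\alpha$, the benchmark of Li et al. (2026) is $\Psi_\alpha=\sum_\theta\xi_\theta[\kappa_\theta S_\theta+g(\eta_\theta S_\theta)]$, where $S_\theta=H-s_\theta\delta-C_0$ and $C_0$ is their slack constant. With unique specialists, Theorem 5 turns their order estimate into a limit:
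$$\frac{\mathcal R^*(\alpha)-\Psi_\alpha}{H^{\rho-1}}\longrightarrow\Phi(\delta)+\sum_\theta\xi_\theta\omega_\theta\Big[\mathcal E_\theta+\frac{(\rho-1)\,v_{j^\star_\theta,\theta}}{2\mu_{j^\star_\theta}}+\eta_\theta C_0\Big].$$
Apart from the slack, these terms are the costs of the initial uncertainty, the final approach to the boundary, and the fluctuation of the completion time. Example 1 shows that the limit need not exist on lattice instances.

## 6 Conclusion

The loss of the two-LLM policy can grow without bound, but order $\log\log(1/\alpha)$ exceptions remove it. On almost every instance, an optimal policy needs other models only near even odds and near the point of stopping.

Our constants depend on the instance and can be large when a model nearly ties with a specialist. The width $K$ comes from a compactness argument, and we have no explicit bound on it. We also do not know whether $\rho-3/2$ is the best exponent for policies that ignore elapsed time.

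# Appendix

## A Supporting Results for Section 2

Assume $H\ge b+1$. Constants may also depend on a moment order $q$.

We call the original problem *two-sided*. From a state $z=(x,w)$ with $|x|<H$, let $R_\theta$ be a policy's expected cost under $\theta$, and let $R(z;\pi)=\sum_\theta p_\theta(x)R_\theta$. We write $\mathbb P^z$ for the corresponding mixture of $\mathbb P_A$ and $\mathbb P_B$.

In the *one-sided problem*, $\theta$ is known and querying stops only when $s_\theta X_t\ge H$. Its value $V_\theta(y,w)$ depends on $x$ and $H$ only through the distance $y=H-s_\theta x$. It is nondecreasing in $y$, because a policy for a larger distance can be stopped early.

In either problem, put
$$y_\theta=H-s_\theta x>0,\quad m_\theta=w+\eta_\theta y_\theta,\quad F_\theta(y_\theta,w)=\kappa_\theta y_\theta+g(m_\theta),\quad \lambda_\theta=(1+w+y_\theta)^{\rho-1}.$$
Let $r_\theta=1+\max\{0,-s_\theta x\}$ in the two-sided problem and $r_\theta=1$ in the one-sided problem. Let $N_\theta$ count the queries outside $\mathcal S_\theta$. When $\theta$ is fixed, we often omit it as a subscript.

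In the two-sided problem, also put
$$\lambda(z)=(1+w+H-|x|)^{\rho-1},\qquad \nu_\theta=\#\{t<\tau:s_\theta X_t\le0\}.$$
Then $N_\theta\le N+\nu_\theta$. The favored label has $r_\theta=1$ and $\lambda_\theta=\lambda(z)$. The other label has $p_\theta(x)\le e^{-|x|}$ and $\lambda(z)\le\lambda_\theta\le(1+2|x|)^{\rho-1}\lambda(z)$. Hence
$$p_\theta(x)\,r_\theta^q\,\lambda_\theta\le Ce^{-|x|/2}\lambda(z)\qquad\text{for }\theta\ne\hat\theta(x).\tag{A.1}$$

We also use the bound
$$\Big|(1+u)^\rho-\sum_{i=0}^n\tbinom\rho iu^i\Big|\le C\big(|u|^{n+1}+|u|^{\rho+2}\big),\qquad u\ge-1,\ n\in\{1,2\}.\tag{A.2}$$
It follows from Taylor's theorem for $|u|\le\frac12$ and from comparing growth rates otherwise.

**Lemma A.1.** *Fix $\theta$, $q\ge1$ and any policy in either problem. Let $U=s_\theta X_\tau-H$ and $\Gamma=\sum_{t\le\tau}d_{j_t}$, and define $Z$ by*
$$W_\tau=m+\Gamma+\eta U+Z.$$
*Under $\mathbb P_\theta$:*

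1. *$\|\tau\|_q\le C(1+y)$ and $\|U\|_q\le Cr$. In the two-sided problem, $\|\nu_\theta\|_q\le Cr$.*
2. *$\mathbb E\sum_{t\le\tau}I_{j_t}=y+\mathbb EU$, $\ \mathbb EZ=0$, and $\mathbb EZ^2=\mathbb E\sum_{t\le\tau}v_{j_t}$.*
3. *$\|Z\|_q\le C\sqrt{1+y}$ and $\|W_\tau\|_q\le C(1+w+y)$.*

*Proof.* Extend the policy beyond $\tau$, and let $\underline I=\min_jI_j$. Azuma's inequality gives
$$\mathbb P_\theta\big(s_\theta(X_t-x)\le \underline I\,t/2\big)\le e^{-at}.\tag{A.3}$$
Thus $\mathbb P_\theta(\tau>t)\le e^{-at}$ for $t\ge2y/\underline I$, and $\mathbb P_\theta(\nu_\theta>n)\le\sum_{t\ge n}e^{-at}$ for $n\ge2r/\underline I$. This bounds the moments of $\tau$ and $\nu_\theta$.

Since $e^{-s_\theta X_t}$ is a nonnegative martingale,
$$\mathbb P_\theta\big(s_\theta(X_t-x)\le-h\text{ for some }t\big)\le e^{-h}.\tag{A.4}$$
At the correct boundary, $0\le U\le b$. The wrong boundary is reached with probability at most $e^{-h}$, where $h=H-r+1>0$, and there $|U|\le2H+b\le2h+2r+b$. Hence $\mathbb E|U|^q\le Cr^q$.

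The variable $Z$ is a stopped sum of martingale differences. Given $j_t=j$, the difference has the law of $T_j-\eta s_\theta\ell_j(Y)-d_j$, whose variance is $v_j$. Part 2 consists of Wald's identities, which apply because $\mathbb E\tau<\infty$ and the conditional variances are bounded.

For $q\ge2$, Rosenthal's inequality (Hall and Heyde 1980, Theorem 2.12) bounds the $q$th moment of a martingale by a constant times the sum of two terms: the $(q/2)$th moment of its predictable variation, and the summed $q$th moments of its increments. It gives $\mathbb E|Z|^q\le C(\mathbb E\tau^{q/2}+\mathbb E\tau)$. Finally, $0\le W_\tau\le m+C\tau+\eta b+|Z|$. ∎

**Lemma A.2.** *Fix $\theta$ and either problem.*

*(a) Every policy satisfies $R_\theta\ge F_\theta-Cr_\theta\lambda_\theta+a\lambda_\theta\,\mathbb E_\theta N_\theta$.*

*(b) Suppose that a policy queries $j^\star_\theta$ in every round (one-sided case), or whenever $s_\theta X_t>0$ (two-sided case). Then $R_\theta\le F_\theta+Cr_\theta^{\rho+2}\lambda_\theta$.*

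*Proof.* (a) Bound $g$ below by its tangent at $m$. Lemma A.1 gives
$$R_\theta\ge F_\theta+\big(\kappa+\eta g'(m)\big)\mathbb EU+\mathbb E\sum_{t\le\tau}\big[c_{j_t}-\kappa I_{j_t}+g'(m)d_{j_t}\big].$$
The middle term is at least $-Cr\lambda_\theta$. The bracket is nonnegative on $\mathcal S_\theta$. Outside $\mathcal S_\theta$, it is at least $a\lambda_\theta$ once $w+y$ exceeds a constant, since $\kappa/g'(m)\to0$. For smaller $w+y$, the quantities $F_\theta$, $\lambda_\theta$ and $\mathbb EN_\theta\le\mathbb E\tau$ are bounded. The claim then follows from $R_\theta\ge0$ by enlarging $C$.

(b) At most $\nu_\theta$ queries go to other LLMs, and none do in the one-sided case. So the expected monetary cost is at most $\kappa y+Cr$. The deviation $\Delta=W_\tau-m$ satisfies $|\mathbb E\Delta|\le Cr$ and $\|\Delta\|_q\le Cr\sqrt{1+m}$. If $m\ge1$, then (A.2) with $n=1$ and $u=\Delta/m$ gives
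$$\mathbb Eg(W_\tau)\le g(m)+Cr^{\rho+2}m^{\rho-1}.$$
If $m<1$, Lemma A.1 gives $\mathbb Eg(W_\tau)\le C$. ∎

**Lemma A.3.** *Uniformly in $H$ and in the starting state,*
$$|V_\theta-F_\theta|\le C\lambda_\theta,\qquad R(z;\mathrm{2LLM})-V(z)\le C\lambda(z).$$
*Under $\pi^*$, $\mathbb P^z(N>k)\le Ce^{-ak}$. The same tail bound holds for $N_\theta$ under a stationary optimal one-sided policy.*

*Proof.* Given the history, an exception lies outside the specialist set of the true label with probability at least $\frac12$. Hence $\sum_\theta p_\theta(x)\mathbb E_\theta N_\theta\ge\frac12\mathbb E^zN$. Put $F=\sum_\theta p_\theta(x)F_\theta$. Averaging Lemma A.2 and using (A.1) gives
$$R(z;\pi)\ge F-C\lambda(z)+a\lambda(z)\,\mathbb E^zN,\qquad R(z;\mathrm{2LLM})\le F+C\lambda(z).$$
This proves the bound for 2LLM. It also shows that $\mathbb E^zN\le C$ under $\pi^*$ from every state.

Choose an integer $k_0\ge2C$, so that $\mathbb P^z(N\ge k_0)\le\frac12$ for all $z$. Restarting after each block of $k_0$ exceptions, the strong Markov property gives $\mathbb P^z(N\ge ik_0)\le2^{-i}$.

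The one-sided claims follow in the same way from Lemma A.2 with $r_\theta=1$. ∎

## B Omitted Proofs in Section 3

### B.1 Supporting Results

Fix $\theta$, and let $\zeta_j$ have the law of $s_\theta\ell_j(Y)$ under $\mathbb P_\theta$. Let $G$ be the countable group generated by the increments of all LLMs. We use the theorem of Choquet and Deny (1960): a bounded harmonic function of a random walk on a countable abelian group is invariant under the subgroup generated by the steps.

**Lemma B.1.** *Let the instance be nonlattice. Suppose that $u:G\to\mathbb R$ is bounded, that $u(h)-\eta h$ is nonincreasing, and that*
$$u(h)=\min_j\{d_j+\mathbb Eu(h+\zeta_j)\}\qquad\text{for all }h\in G.\tag{B.1}$$
*Then $u$ is constant.*

*Proof.* **Step 1: A constant majorant.** Let $S_n$ be the walk from $0$ whose step is $\zeta_j$ with $j$ uniform on $\mathcal S_\theta$, and let $P$ be its kernel. By (B.1), $u\le Pu$. So $P^nu$ increases to a bounded harmonic function $\bar u$, and $\bar u(h)-\eta h$ is nonincreasing.

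By the Choquet–Deny theorem, $\bar u$ has a dense group of periods. Given $h,h'\in G$ and $\epsilon>0$, shift $h'$ by a period into $[h,h+\epsilon]$. This shows that $\bar u(h')\le\bar u(h)+\eta\epsilon$, so $\bar u$ is constant.

Put $f=\bar u-u$. Then $f\ge0$, $f\ge Pf$ and $P^nf\to0$. The nonnegative supermartingale $f(S_n)$ therefore tends to $0$ almost surely.

**Step 2: $f(h)\to0$ as $h\to+\infty$.** Suppose instead that $f(h_i)\ge2\epsilon>0$ for some positive $h_i\to\infty$. By monotonicity, $f\ge\epsilon$ on $G\cap[h_i,h_i+\epsilon/\eta]$.

The walk has steps of both signs, so Dirichlet's approximation theorem shows that the negative of each step is a limit of sums of steps. Sums of steps are therefore dense in $\mathbb R$. Choose finitely many such sums that meet every interval $[h,h+\epsilon/\eta]$ with $h\in[-b,0]$. Each of them is realized by a sequence of steps with probability at least some common $p_0>0$.

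Iterating $f\ge Pf$ now gives $f\ge p_0\epsilon$ on $G\cap[h_i,h_i+b]$. The walk drifts to $+\infty$ with steps at most $b$, so it visits every one of these intervals. This contradicts $f(S_n)\to0$.

**Step 3: Conclusion.** Start from any $h$, choose minimizers in (B.1), and call the resulting process $S'_n$. Since $d_j\ge0$, we have $u(h)\ge\mathbb Eu(S'_n)$. By (A.3), $S'_n\to+\infty$ in probability. Step 2 gives $u(h)\ge\bar u$, so $u\equiv\bar u$. ∎

**Lemma B.2.** *Let the instance be nonlattice, and put $m=w+\eta y$. As $y\to\infty$, uniformly in $w\ge0$ and in bounded $h\in\mathbb R$ and $t\ge0$,*
$$V_\theta(y-h,w+t)-V_\theta(y,w)=g'(m)\big(t-\eta h+o(1)\big).\tag{B.2}$$
*Moreover, uniformly in $w\ge0$,*
$$c_j+\mathbb EV_\theta(y-\zeta_j,w+T_j)-V_\theta(y,w)=g'(m)\big(d_j+o(1)\big).\tag{B.3}$$

*Proof.* For large $y$, $g'(m)$ is comparable to $\lambda_\theta$. By Lemma A.3, for bounded $h$ and all $t\ge0$, the left side of (B.2) is at most $C(1+t)^\rho g'(m)$ in absolute value. This permits dominated convergence over $T_j$. In particular, (B.2) implies (B.3).

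**Step 1: Shifts in time.** An optimal policy from $(y,w)$ can make the same choices from $(y,w+t)$, and conversely. So $V_\theta(y,w+t)-V_\theta(y,w)$ lies between two expectations of the form $\mathbb E[g(W+t)-g(W)]$, where $W$ is $w$ plus the future waiting time of one of these two policies.

Lemmas A.1 and A.3 give $\|W-m\|_q\le C\sqrt{1+y}$, so $W/m\to1$ in every $L^q$. Since $tg'(W)\le g(W+t)-g(W)\le tg'(W+t)$, we obtain (B.2) for $h=0$.

**Step 2: Shifts in distance.** Take any sequence $(y_n,w_n)$ with $y_n\to\infty$, put $m_n=w_n+\eta y_n$, and define
$$f_n(h)=\frac{V_\theta(y_n-h,w_n)-F_\theta(y_n,w_n)}{g'(m_n)}.$$
Each $f_n$ is nonincreasing. By Lemma A.3, $\limsup_n|f_n(h)+\eta h|\le C$, with $C$ independent of $h$. A diagonal argument gives a subsequence along which $f_n$ converges on $G$ to some $f$.

The Bellman equation, Step 1 and $c_j/g'(m_n)\to0$ give
$$f(h)=\min_j\{\mu_j+\mathbb Ef(h+\zeta_j)\}.$$
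Thus $u(h)=f(h)+\eta h$ satisfies the hypotheses of Lemma B.1, and $f(h)=f(0)-\eta h$. Monotone functions that converge on a dense set to a continuous function converge locally uniformly. Since the original sequence was arbitrary, (B.2) holds for $t=0$. Combining the two steps proves (B.2). ∎

Define
$$\bar V(z)=\sum_\theta p_\theta(x)V_\theta(y_\theta,w),\qquad \mathcal D(z)=V(z)-\bar V(z).$$

**Lemma B.3.** *For $|x|<H$, we have $|\mathcal D(z)|\le Ce^{-|x|/4}\lambda(z)$.*

*Proof.* We treat $x\ge0$; the other case is symmetric. Note that $(1+w+H)^{\rho-1}\le(1+x)^{\rho-1}\lambda(z)$.

**Lower bound.** Under $\theta$, run $\pi^*$. If it stops at the wrong boundary, continue with $j^\star_\theta$ until the correct one is reached. This is a one-sided policy. By Lemma A.2(b), the continuation adds conditional expected cost at most $CH(1+W_\tau+H)^{\rho-1}$.

A wrong stop has $\mathbb P^z$-probability at most $\alpha\le e^{-H}$. The Cauchy–Schwarz inequality and Lemma A.1 give
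$$\bar V-V\le Ce^{-H/2}H(1+w+H)^{\rho-1}\le Ce^{-x/4}\lambda(z).$$

**Upper bound.** Follow the stationary optimal one-sided policy for $A$ until $\sigma=\inf\{t:X_t\le0\}$, and follow 2LLM afterwards. This policy queries $j^\star_B$ whenever $X_t<0$. Lemmas A.2(b) and A.3, together with (A.1), give
$$p_B(x)(R_B-V_B)\le Ce^{-x/2}\lambda(z).$$

Under $A$, the policy departs from the one-sided optimum only on $\{\sigma<\tau\}$. By (A.4), this event has probability at most $e^{-x}$. At time $\sigma$ we have $r_A\le1+b$, so the conditional excess cost is at most $C(1+W_\sigma+H)^{\rho-1}$. Cauchy–Schwarz gives
$$R_A-V_A\le Ce^{-x/2}(1+w+H)^{\rho-1}\le Ce^{-x/4}\lambda(z).\qquad∎$$

### B.2 Proof of Theorem 1

By Bayes' rule,
$$P_j\bar V(z)=\sum_\theta p_\theta(x)\,\mathbb E_\theta V_\theta\big(y_\theta-s_\theta\ell_j(Y),\,w+T_j\big).$$
Hence (B.3) and (A.1) imply, uniformly as $H-|x|\to\infty$,
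$$Q_j(z)-V(z)=\sum_\theta p_\theta(x)g'(m_\theta)d_{j,\theta}+P_j\mathcal D(z)-\mathcal D(z)+o(\lambda(z)).\tag{B.4}$$

Let $K\ge b+1$, $K\le|x|\le H-K$ and $j\notin\mathcal S_{\hat\theta(x)}$. Both terms of the sum in (B.4) are nonnegative, and the term of the favored label is at least $a\lambda(z)$. Since $P_j\lambda\le C\lambda$, Lemma B.3 gives $|P_j\mathcal D|+|\mathcal D|\le Ce^{-K/4}\lambda(z)$.

For $K$ large enough, $Q_j(z)>V(z)$ therefore holds at all such states, for every $H$ and $w$. By (1), an optimal policy makes such a query with probability zero. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 2

Follow $\pi^*$ until the time $\sigma$ at which it is about to make its $(k+1)$st exception, and follow 2LLM from then on. This policy makes at most $k$ exceptions, so it costs at least as much as $\mathrm{2LLM}_k$.

The switch occurs exactly on the event $\{N>k\}$ of $\pi^*$. By Lemma A.3, its conditional loss is at most $C\lambda(X_\sigma,W_\sigma)$. Taking expectations under $\pi^*$ and using Lemmas A.1 and A.3, the gap is at most
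$$C\,\mathbb E\big[\mathbf 1_{\{N>k\}}(1+W_\tau+H)^{\rho-1}\big]\le C\,\mathbb P(N>k)^{1/2}H^{\rho-1}\le Ce^{-ak}H^{\rho-1}.\qquad∎$$

### C.2 Proof of Corollary 1

Take $k=\lceil(n+\rho-1)a^{-1}\log H\rceil$ in Theorem 2.

For the computation, use (A.3) to choose $t_0=O(H)$ such that $\mathbb P(\tau>t_0)\le e^{-H}$ for every policy. Put $\epsilon=H^{-\rho-n}$. Define a surrogate cost by stopping at $\tau\wedge t_0$ and replacing each waiting time $T$ by $\tilde T=\epsilon\lfloor\min(T,H)/\epsilon\rfloor$.

Assumption 2 gives $\|T_j-\tilde T_j\|_2=O(\epsilon)$. So rounding changes any policy's expected cost by at most $Ct_0\epsilon\,\|g'(W_\tau)\|_2=O(H^{-n})$. Truncation at $t_0$ changes it by $O(H^\rho e^{-H/2})$. It therefore suffices to minimize the surrogate with budget $k$, and to use 2LLM after round $t_0$.

This is a finite backward induction. Its state consists of the output counts of each LLM, the remaining budget and the rounded elapsed time. Each nonspecialist is queried at most $k$ times, so the number of states is
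$$O\big(t_0^4\,(k+1)^{2M+1}\,t_0H/\epsilon\big).$$
Each state has $O(H/\epsilon)$ successors. The product is $H^{2\rho+2n+7+o(1)}$. ∎

### C.3 Supporting Results for Theorem 3

Put $\psi(x)=\sqrt{p_A(x)p_B(x)}$, so that $\frac12e^{-|x|/2}\le\psi(x)\le e^{-|x|/2}$. Bayes' rule gives $P_j\psi\le\beta\psi$, where
$$\beta=\max_j\Big\{\sqrt{\gamma_{j,A}(1-\gamma_{j,B})}+\sqrt{(1-\gamma_{j,A})\gamma_{j,B}}\Big\}<1.$$
Under 2LLM, only the unfavored label contributes to the running cost in (2), and its posterior probability is at most $\psi$. Summing over rounds gives
$$0\le\Phi(x)\le\frac{\max_{j,\theta}\omega_\theta d_{j,\theta}}{1-\beta}\,e^{-|x|/2}.\tag{C.1}$$

**Lemma C.1.** *Let the instance be nonlattice. Along any sequence with $H\to\infty$, $x$ bounded and $w=o(H)$,*
$$\frac{\mathcal D(z)}{H^{\rho-1}}=\Phi(x)+o(1),\qquad \frac{Q_j(z)-V(z)}{H^{\rho-1}}=\bar d_j(x)+P_j\Phi(x)-\Phi(x)+o(1).$$

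*Proof.* Along such a sequence, $g'(m_\theta)/H^{\rho-1}\to\omega_\theta$ and $\lambda(z)/H^{\rho-1}\to1$. Put $\varepsilon_H(z)=|\mathcal D(z)/H^{\rho-1}-\Phi(x)|$. Minimize (B.4) over $j$, which makes its left side zero, and compare with $\Phi=\min_j(\bar d_j+P_j\Phi)$. This gives
$$\varepsilon_H(z)\le\max_jP_j\varepsilon_H(z)+o(1).$$

Let $\varepsilon^*$ be the supremum of $\limsup\varepsilon_H(z)/\sqrt{\psi(x)}$ over all sequences of the stated kind. It is finite by Lemma B.3 and (C.1).

For each fixed output and waiting time, the successor states form another sequence of this kind. Their errors are dominated by $C(1+T_j)^{\rho-1}$. Jensen's inequality gives $P_j\sqrt\psi\le\sqrt\beta\sqrt\psi$, so the reverse Fatou lemma yields $\varepsilon^*\le\sqrt\beta\,\varepsilon^*$. Hence $\varepsilon^*=0$, which is the first claim. The second follows from (B.4) by dominated convergence. ∎

### C.4 Proof of Theorem 3

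**Step 1: The instance.** Let $L$ be a large irrational number, and set
$$\gamma_{j,A}=\frac{1-e^{-jL}}{1-e^{-1-jL}},\qquad \gamma_{j,B}=\frac{1-e^{-1}}{1-e^{-1-jL}}.$$
These accuracies lie in $(1/2,1)$ and give $\ell_j(A)=1$ and $\ell_j(B)=-jL$. The instance is therefore nonlattice.

Take $c=1$ and deterministic waiting times defined by
$$\mu_M=M,\qquad \mu_{i+1}-\mu_i=\frac1{1+e^{-3i}}\quad(1\le i<M).$$
For $\rho>1$, set $c_j=1$. For $\rho=1$, take prices $\frac12$ and waiting times $\mu_j-\frac12$, which the convention of Section 2.1 converts to the values above.

The $\mu_j$ are strictly increasing, and $\mu_j>j$ for $j<M$. As $L\to\infty$, we have $I_{j,A}\to1$ and $I_{j,B}/L\to(1-e^{-1})j$. So $\mathcal S_A=\{1\}$ and $\mathcal S_B=\{M\}$ for large $L$, and
$$d_{j,A}\to\mu_j-\mu_1,\qquad d_{j,B}\to\mu_j-j,\qquad \omega_A\asymp1,\qquad \omega_B\asymp L^{1-\rho},\qquad \beta\to e^{-1/2}.$$

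**Step 2: Each LLM is best on an interval.** In this step, constants do not depend on $L$. Put $u=e^x\omega_A/\omega_B$, and let
$$\mathcal X_j=\{x:1-3j\le\log u\le2-3j\}.$$
This interval has length one, and $x\le C$ on it. Uniformly on $\mathcal X_j$, as $L\to\infty$,
$$\frac{\bar d_{i+1}(x)-\bar d_i(x)}{p_B(x)\,\omega_B}=(1+u)(\mu_{i+1}-\mu_i)-1+o(1)=\frac{u-e^{-3i}}{1+e^{-3i}}+o(1).$$
The last fraction is negative for $i<j$ and positive for $i\ge j$, and it is bounded away from zero. Hence $\bar d_i-\bar d_j\ge aL^{1-\rho}$ on $\mathcal X_j$ for all $i\ne j$.

After output $A$, every LLM leads to $x+1$, and the probabilities of this output differ between LLMs by $O(e^{-L})$. After output $B$, the log-odds are at most $C-L$. The constant in (C.1) is bounded in $L$, so $|P_i\Phi-P_j\Phi|\le Ce^{-L/2}$ on $\mathcal X_j$.

Now fix $L$ large. Since $\Phi\le\bar d_j+P_j\Phi$, there is $\epsilon>0$ such that
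$$\bar d_i+P_i\Phi-\Phi\ge2\epsilon\quad\text{on }\mathcal X_j,\qquad\text{for all }i\ne j.\tag{C.2}$$

**Step 3: Repeated visits.** Fix $j$, $k$ and a policy as in the theorem. Let $E$ be the event that, in each of the first $n$ rounds, the output is $A$ if $X_{t-1}<\min\mathcal X_j$ and $B$ otherwise. On $E$, the log-odds stay in a fixed bounded interval, so querying does not stop when $H$ is large. Every output has conditional probability bounded away from zero, so $\mathbb P(E)\ge e^{-Cn}$.

An upward step has length one and cannot jump over $\mathcal X_j$. A downward step has length between $L$ and $ML$. We can therefore take $n\le C(k+1)$ such that, on $E$, at least $k+1$ of the first $n$ queries are made from $\mathcal X_j$. One of these queries must go to some $i\ne j$.

At that query, the elapsed time is at most $Mn=O(\sqrt H)$. Lemma C.1 and (C.2) give $Q_i-V\ge\epsilon H^{\rho-1}$ for all large $H$, uniformly over such states. By (1), the gap is at least
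$$\epsilon H^{\rho-1}\,\mathbb P(E)\ge e^{-C(k+1)}H^{\rho-1}.\qquad∎$$

## D Omitted Proofs in Section 5

Both $\tilde c_{j,\theta}$ and $\chi_\theta$ are $o(H^{\rho-1})$. When $\rho=1$, they are zero.

### D.1 Supporting Results

**Lemma D.1.** *Start either problem from $(\delta,0)$. Consider a family of policies for which every $\mathbb P_\theta$-moment of $N_\theta$ stays bounded as $H\to\infty$. Then*
$$R_\theta=g(\eta_\theta H)+\omega_\theta H^{\rho-1}\big(\mathbb E_\theta W_\tau-\eta_\theta H\big)+\mathbb E_\theta\sum_{t\le\tau}\tilde c_{j_t,\theta}+O(H^{\rho-3/2}).$$
*Equivalently, $R_\theta=\mathbb E_\theta\sum_{t\le\tau}\hat c_{j_t,\theta}-(\rho-1)g(\eta_\theta H)+O(H^{\rho-3/2})$.*

*Proof.* By Lemma A.1,
$$\Delta:=W_\tau-\eta H=Z+(\Gamma+\eta U-s_\theta\eta\delta).$$
Since $0\le\Gamma\le CN_\theta$, the term in parentheses is bounded in every $L^q$. Hence $\|\Delta\|_q=O(\sqrt H)$ and $\mathbb E\Delta^2=\mathbb E\sum_{t\le\tau}v_{j_t}+O(\sqrt H)$.

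Apply (A.2) with $n=2$ and $u=\Delta/(\eta H)$. The expected remainder is $O(H^{\rho-3/2})$, and so is $g''(\eta H)\sqrt H$. This gives the first form. The second uses $\mathbb EW_\tau=\mathbb E\sum_{t\le\tau}\mu_{j_t}$ and $wg'(w)=\rho g(w)$. ∎

### D.2 Proof of Theorem 4

We first bound the exceptions of $\hat\pi$. Define $f_{j,\theta}$ by
$$\hat c_{j,\theta}=\big(\chi_\theta+\omega_\theta\eta_\theta H^{\rho-1}\big)I_{j,\theta}+f_{j,\theta}.$$
For large $H$, we have $0\le f_{j,\theta}\le CH^{\rho-1}$. Moreover, $f_{j,\theta}=0$ for some specialist, and $f_{j,\theta}\ge aH^{\rho-1}$ outside $\mathcal S_\theta$. From any $|x|<H$, a policy's expected total price is
$$\sum_\theta p_\theta(x)\Big[\big(\chi_\theta+\omega_\theta\eta_\theta H^{\rho-1}\big)(y_\theta+\mathbb E_\theta U)+\mathbb E_\theta\sum_{t\le\tau}f_{j_t,\theta}\Big].$$

The terms in $y_\theta$ do not depend on the policy. The terms in $U$ total $O(H^{\rho-1})$, by Lemma A.1 and $\sum_\theta p_\theta(x)r_\theta\le C$. Now consider the policy that always queries a specialist with $f_{j,\hat\theta(X_t)}=0$. Its terms in $f$ also total $O(H^{\rho-1})$, by the bound on $\nu_\theta$.

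Since $\hat\pi$ minimizes the total price, it follows that $\mathbb E^zN\le C$ under $\hat\pi$ from every state. The restart argument of Lemma A.3 gives a geometric tail for $N$.

Because $N_\theta\le N+\nu_\theta$ and $\mathbb P_\theta\le\mathbb P/\xi_\theta$, Lemma D.1 applies to both $\hat\pi$ and $\pi^*$. The expected total price equals $J(\delta)$ for $\hat\pi$ and is at least $J(\delta)$ for $\pi^*$. Therefore
$$\Psi^+_\alpha-CH^{\rho-3/2}\le\mathcal R^*(\alpha)\le\mathcal R(\hat\pi;\alpha)\le\Psi^+_\alpha+CH^{\rho-3/2}.\qquad∎$$

### D.3 Proof of Theorem 5

**Step 1: The limit $\mathcal E_\theta$.** The function $e_\theta(y)+\eta y$ is the one-sided value for $g(w)=w$ and zero prices. That instance has the same specialists. So $e_\theta$ is bounded by Lemma A.3, and Lemma B.2 gives $e_\theta(y-h)-e_\theta(y)\to0$ uniformly for $0\le h\le b$.

Fix $y_0>b$. From a distance $y>y_0$, query one specialist until the distance is at most $y_0$, and then minimize the expected remaining time. By Wald's identity, the expected duration of the first phase is $\eta$ times the expected distance covered. Thus this two-phase policy has expected duration at most $\eta y+\bar e(y_0)$, where
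$$\bar e(y_0)=\sup_{0\le h\le b}e_\theta(y_0-h).$$
Hence $\limsup_ye_\theta(y)\le\bar e(y_0)$. Since $\bar e(y_0)-e_\theta(y_0)\to0$, the upper and lower limits of $e_\theta$ agree. Also $\bar e(y_0)\to\mathcal E_\theta$.

**Step 2: The one-sided cost.** Put $y=H-s_\theta\delta$. We claim that
$$V_\theta(y,0)=g(\eta H)+\chi_\theta H+\omega_\theta H^{\rho-1}\big(\mathcal E_\theta-s_\theta\eta\delta+o(1)\big).\tag{D.1}$$

By Lemma A.3, Lemma D.1 applies to the optimal one-sided policy. This policy satisfies $\mathbb EW_\tau\ge\eta y+e_\theta(y)$ and
$$\mathbb E\sum_{t\le\tau}\tilde c_{j_t}\ge\chi_\theta(y+\mathbb EU)-o(H^{\rho-1})\,\mathbb EN_\theta=\chi_\theta H+o(H^{\rho-1}).$$
This proves the lower bound in (D.1).

For the upper bound, use the two-phase policy with fixed $y_0$ and a specialist attaining $\chi_\theta$. The length of its second phase has bounded moments. So Lemma D.1 applies, and
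$$\mathbb EW_\tau\le\eta y+\bar e(y_0),\qquad \mathbb E\sum_{t\le\tau}\tilde c_{j_t}=\chi_\theta H+o(H^{\rho-1}).$$
Letting $H\to\infty$ and then $y_0\to\infty$ proves (D.1).

**Step 3: Combining the bounds.** By Lemma C.1,
$$\mathcal R^*(\alpha)=\sum_\theta\xi_\theta V_\theta(H-s_\theta\delta,0)+\big(\Phi(\delta)+o(1)\big)H^{\rho-1}.$$
Substituting (D.1) proves the theorem. ∎
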